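# The Price of a Single Ranking in Sampling for Linear Inverse Problems of Vectors and Tensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how much accuracy is lost when the sensors for a vector or tensor signal are taken from one ranking that must serve every budget. The fast Frank–Wolfe algorithm (FFW) of Li, Liang, Zhou and Xie works in this way: it scores the rows of all factor matrices once and sorts them together. We compare the best possible ranking with the best sampling set of each size, in terms of least-squares mean squared error. For tensors of order $R$ whose factor matrices have at most $K$ columns, we prove that the worst-case loss is $\Theta(K^{a_R})$, where $a_R=\lfloor (R+1)^2/4\rfloor/(R+1)$ and the constants depend only on $R$. The order is thus $K^{1/2}$ for vectors, $K^{2/3}$ for matrices and $K$ for third-order tensors. The upper bound comes from tuning different modes to different budgets. The lower bound holds for positive factor matrices with unit rows, regardless of running time. Finally, we show that methods which order each mode on its own, including FFW, lose $\Omega(K^{R/2})$.

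## I. Introduction

Physical fields, images and videos are often modelled as linear functions of a few parameters. Such a signal can be recovered from some of its entries by least squares, and the mean squared error (MSE) depends on which entries are measured. The number of sensors, called the budget, is usually treated as known. When a sensor network grows over time, however, the installed sensors must also serve later budgets.

For vector signals, one chooses $L$ rows of an $N\times K$ matrix, and minimizing the MSE is the A-optimal design problem. Greedy methods delete rows [1] or add rows [2] one at a time, so their outputs for different budgets are nested. Greedy deletion by MSE has approximation factor $(N-K+1)/(L-K+1)$ [3], [4], which grows with the number of candidates. Greedy addition has guarantees for a regularized MSE that weaken as the signal-to-noise ratio grows [5], and it can be trapped by its early choices [6]. Nikolov, Singh and Tantipongpipat [7] obtained factors independent of $N$, but they solve a separate problem for each budget.

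For tensor signals, Ortiz-Jiménez et al. [8] select rows from each factor matrix under a common budget. The FFW algorithm of Li, Liang, Zhou and Xie [9] gives every row a score that does not depend on the budget, and then sorts the rows of all modes together. Its analysis concerns the frame potential of matrices in which each row has entries of one sign. Li, Xu and Xie [10] later replaced this fixed ranking by an adaptive search. This raises a question: how much loss is forced by using a ranking at all, however well the scores are chosen?

The closest general theory is incremental maximization. Bernstein, Disser and Groß [11] obtained the factor $2.618$ for a large class of subadditive objectives by concatenating optimal sets of growing sizes. We use their construction inside each mode. Their bound does not apply here, because the reciprocal MSE vanishes on all sets of fewer than $K$ rows. We know of no published lower bound for the MSE that covers all rankings, and no published upper bound for tensor rankings that is independent of the number of rows.

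This paper has three contributions. Let $\rho_R(K,s)$ be the worst-case approximation factor of the best ranking when each mode must keep at least $s-1$ rows beyond its rank. The setting of [9] is $s=1$. First, and mainly, we prove that for all $R\ge1$ and $1\le s\le K$,

$$
(24R)^{-R}\Big(\frac Ks\Big)^{a_R}\le\rho_R(K,s)\le 24^R\Big(\frac Ks\Big)^{a_R},\qquad a_R=\frac{\lfloor (R+1)^2/4\rfloor}{R+1} \tag{1}
$$

(Theorems 2 and 3). Second, for vectors we determine $\rho_1(K,s)$ up to an additive constant (Theorem 1). Third, we show that the exponent rises from $a_R\approx R/4$ to exactly $R/2$ if each mode is ordered without regard to the others (Theorem 4).

## II. Problem Statements

Bold upper and lower case letters denote matrices and vectors. A matrix is *positive* if all its entries are positive.

As in [8], [9], the signal is $\boldsymbol f=(\mathbf U_1\otimes\cdots\otimes\mathbf U_R)\boldsymbol g$, where each factor matrix $\mathbf U_r\in\mathbb R^{N_r\times K_r}$ is known and has full column rank. A sampling set $\mathcal L$ is a disjoint union of sets $\mathcal L_r$ of rows of $\mathbf U_r$. Its budget is $|\mathcal L|=\sum_r|\mathcal L_r|$. The entries in $\mathcal L_1\times\cdots\times\mathcal L_R$ are observed in white noise of unit variance.

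For a set $\mathcal S$ of rows $\boldsymbol u_n$ of $\mathbf U_r$, define

$$
\mathbf T_r(\mathcal S)=\sum_{n\in\mathcal S}\boldsymbol u_n\boldsymbol u_n^T,\qquad I_r(\mathcal S)=\frac1{\operatorname{tr}\{\mathbf T_r^{-1}(\mathcal S)\}},
$$

with $I_r(\mathcal S)=0$ if $\mathbf T_r(\mathcal S)$ is singular. We call $I_r(\mathcal S)$ the *information* of $\mathcal S$. It is nondecreasing in $\mathcal S$. Inverses and traces factor over Kronecker products, so the least-squares estimate of $\boldsymbol g$ has

$$
\operatorname{MSE}(\mathcal L)=\prod_{r=1}^R I_r(\mathcal L_r)^{-1}.
$$

The *excess* of $\mathcal S$ is $|\mathcal S|-K_r+1$, so a square submatrix has excess one. Let $n_r=N_r-K_r+1$, and fix an integer $s$ with $1\le s\le\min_r n_r$. A set $\mathcal L$ is *feasible* if every $\mathcal L_r$ has excess at least $s$. The smallest feasible budget is $L_0=\sum_r(K_r-1+s)$. The *loss* of a feasible set is

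$$
\ell(\mathcal L)=\frac{\operatorname{MSE}(\mathcal L)}{\min\{\operatorname{MSE}(\mathcal L'):\mathcal L'\text{ feasible},\ |\mathcal L'|=|\mathcal L|\}} .
$$

A *ranking* is a nested chain of feasible sets, one for each budget from $L_0$ to $\sum_rN_r$. Its *approximation factor* is the largest loss in the chain. With ties broken by row index, FFW produces a ranking. So does any greedy method whose steps do not depend on the budget.

For $1\le s\le K$, the *price of ranking* is

$$
\rho_R(K,s)=\sup_{\mathbf U_1,\dots,\mathbf U_R}\ \min_{\text{rankings}}\ \max_{\mathcal L\text{ in the ranking}}\ \ell(\mathcal L),
$$

where the supremum is over all instances with $K_r\le K$ for every $r$.

This definition places no limit on computation. The algorithms below use optimal sets for a single mode and a single budget, which are NP-hard to find [7]. They show what a ranking can achieve, and are not claimed to run in polynomial time.

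## III. Preliminaries

This section concerns one factor matrix, so we drop the subscript from $I_r$ and $\mathbf T_r$. The first lemma is the deletion step of [3], [4]. We include its short proof.

**Lemma 1.** *A set $\mathcal S$ of excess $j\ge2$ contains a row $n$ with $I(\mathcal S\setminus\{n\})\ge\frac{j-1}{j}I(\mathcal S)$.*

*Proof.* We may assume that $\mathbf T=\mathbf T(\mathcal S)$ is invertible. Put $p_n=\boldsymbol u_n^T\mathbf T^{-2}\boldsymbol u_n\ge0$ and $q_n=1-\boldsymbol u_n^T\mathbf T^{-1}\boldsymbol u_n\ge0$. Then $\sum_np_n=\operatorname{tr}\mathbf T^{-1}$ and $\sum_nq_n=j-1$. Hence some $n$ has $q_n>0$ and $p_n/q_n\le\operatorname{tr}\mathbf T^{-1}/(j-1)$. By the Sherman–Morrison formula, deleting this row increases the trace of the inverse by $p_n/q_n$. ∎

For each integer $j\ge1$, let $I^*(j)>0$ be the largest information of a set of excess $\min(j,n_r)$. Monotonicity and Lemma 1 give

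$$
I^*(i)\le I^*(j)\le\frac ji\,I^*(i),\qquad 1\le i\le j. \tag{2}
$$

For lower bounds we let one parameter dominate the MSE, as in the integrality gap example of [7]. Let $K\ge2$, and let the vectors $\boldsymbol z_n=(\boldsymbol x_n,y_n)\in\mathbb R^{K-1}\times\mathbb R$ span $\mathbb R^K$. Define

$$
J(\mathcal S)=\min_{\boldsymbol h}\sum_{n\in\mathcal S}\big(y_n-\langle\boldsymbol h,\boldsymbol x_n\rangle\big)^2 .
$$

Call $\mathcal S$ *spanning* if its vectors $\boldsymbol z_n$ span $\mathbb R^K$. Equivalently, its vectors $\boldsymbol x_n$ span $\mathbb R^{K-1}$ and $J(\mathcal S)>0$.

**Lemma 2.** *Suppose that every $\boldsymbol x_n$ has a nonzero first coordinate $x_{n1}$. For small $\varepsilon>0$ there are positive matrices $\mathbf U_\varepsilon$, with $K$ columns and one row for each $\boldsymbol z_n$, such that $I(\mathcal S)=0$ if $\mathcal S$ is not spanning, and $\varepsilon^{-4}I(\mathcal S)\to J(\mathcal S)$ as $\varepsilon\to0$ otherwise. If $|x_{n1}|=1$ for all $n$, the rows can be taken to be unit vectors.*

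*Proof.* Let $\mathbf D=\operatorname{diag}(1,\varepsilon,\dots,\varepsilon,\varepsilon^2)$, and let $\mathbf O$ be an orthogonal matrix with first column $\mathbf 1/\sqrt K$. Set $\boldsymbol u_n=\operatorname{sign}(x_{n1})\mathbf O\mathbf D\boldsymbol z_n$. This vector tends to $|x_{n1}|\mathbf 1/\sqrt K$, so it is positive for small $\varepsilon$.

With $\mathbf G=\sum_{n\in\mathcal S}\boldsymbol z_n\boldsymbol z_n^T$, we have $\mathbf T(\mathcal S)=\mathbf O\mathbf D\mathbf G\mathbf D\mathbf O^T$. This matrix is invertible exactly when $\mathcal S$ is spanning. In that case the Schur complement formula gives

$$
\varepsilon^4\operatorname{tr}\mathbf T^{-1}(\mathcal S)\to(\mathbf G^{-1})_{KK}=1/J(\mathcal S).
$$

If $|x_{n1}|=1$, then $\|\boldsymbol u_n\|\to1$. Normalizing the rows replaces $\mathbf G$ by a matrix that tends to $\mathbf G$, and the limit is unchanged. ∎

## IV. Algorithm for Ranking Vectors

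### A. The Algorithm

The following procedure applies the construction of [11] to one factor matrix. It is also a subroutine for tensors.

> **Algorithm 1: Ordering the rows of one factor matrix**
>
> **Input:** $\mathbf U_r$; an unbounded sequence of positive integers $m_1,m_2,\dots$
>
> 1. For each $t$, take a set of excess $\min(m_t,n_r)$ with information $I^*(m_t)$. Delete rows by Lemma 1 until $K_r$ rows remain.
> 2. Form block $t$ by listing these $K_r$ rows and then the deleted rows in reverse order. If $m_t>n_r$, pad the block with repetitions to length $K_r-1+m_t$.
> 3. **Return** the rows in order of first appearance in the concatenated blocks.

Let $\mathcal P_j$ be the prefix of the output with excess $\min(j,n_r)$. It contains the first $K_r-1+j$ entries of the concatenation. The blocks before block $t$ have total length $b_t=\sum_{i<t}(K_r-1+m_i)$. Lemma 1 therefore gives

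$$
I(\mathcal P_j)\ge\min\Big(1,\frac{j-b_t}{m_t}\Big)I^*(m_t)\qquad\text{whenever }j>b_t. \tag{3}
$$

### B. Near-optimality for Vector Signals

**Theorem 1.** *For $1\le s\le K$,*

$$
\sqrt{K/s}\ \le\ \rho_1(K,s)\ \le\ \big\lceil\sqrt{K/s}\,\big\rceil+2 .
$$

*Proof.* We first prove the upper bound. Let $q=\lceil\sqrt{K/s}\rceil+2\ge3$, and run Algorithm 1 with $m_t=sq^t$. For $s\le j\le m_1$, (2) and (3) bound the loss of $\mathcal P_j$ by $m_1/j\le q$.

Now let $m_t\le j\le m_{t+1}$. Since $(t-1)q^{-t}\le q^{-2}$,

$$
\frac{b_t}{m_t}\le\frac{K}{sq^2}+\frac1{q-1}\le\frac{(q-2)^2}{q^2}+\frac1{q-1}\le1-\frac1q .
$$

The last step is equivalent to $4/q+q/(q-1)\le3$, which holds for $q\ge3$. By (2) and (3), the loss is at most $\max\{j/m_t,\ j/(j-b_t)\}\le q$.

For the lower bound we may assume $K\ge2$. Let $\beta^2=\sqrt{s/K}$, and let $\eta>0$ be small. Take the following rows $(\boldsymbol x_n,y_n)$:

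- $K-1$ *keys* $(\boldsymbol e_i,0)$;
- $K$ identical *locked rows* $(\eta\mathbf 1,1)$;
- $K$ *weak rows*, namely $(\eta^2\boldsymbol e_i,\beta)$ for $i<K$ and $(-\eta^2\mathbf 1,\beta)$.

Every $\boldsymbol x_n$ has a nonzero coordinate sum. After a change of basis, which does not affect $J$, Lemma 2 applies. We let $\varepsilon\to0$ and then $\eta\to0$. There are finitely many rankings, so it suffices to bound the factor of each one in this limit.

The weak rows form a spanning set of excess one. It has $J=K\beta^2$, because its vectors $\boldsymbol x_n$ sum to zero. For $1\le b\le K$, the keys together with $b$ locked rows form a spanning set of excess $b$, with $1/J=1/b+(K-1)\eta^2$.

Call a set *open* if it contains all keys and a locked row. A set that is not open and has $b$ weak rows satisfies $J\le b(\beta+O(\eta))^2$. To see this, take $\boldsymbol h=\boldsymbol 0$ if it has no locked row, and $\boldsymbol h=\boldsymbol e_i/\eta$ if it misses key $i$.

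Suppose that the first set of a ranking is open. It has only $s$ rows besides the keys, so $J\le s$. Its loss is at least $K\beta^2/s=\sqrt{K/s}$ in the limit.

Otherwise, consider the last set in the ranking that is not open, and let $b$ be its number of weak rows. One more row makes it open, so it has at least $K-1$ rows that are not weak. Its excess is therefore at least $b$. If $b=0$, its loss is infinite. If $b\ge1$, its loss is at least $b/(b\beta^2)=\sqrt{K/s}$ in the limit. ∎

## V. Algorithm for Ranking Tensors

Applying Theorem 1 to each mode gives a loss of order $(K/s)^{R/2}$. We improve on this by arranging that the modes do not all suffer their largest loss at the same budget.

### A. The Algorithm

Suppose that the first block of mode $r$ has parameter $\mu$, which we call its *pivot*. By (3), the information of this mode at excess $j$ is below $I_r^*(j)$ by a factor of at most

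$$
\lambda_r(\mu,j)=\frac{I_r^*(j)}{I_r^*(\mu)}\max\Big(1,\frac\mu j\Big).
$$

Put $\phi_r(\mu)=\log\big(I_r^*(\mu)/\sqrt\mu\big)$ and $\Delta(\mu,j)=|\log\mu-\log j|$. Then

$$
\log\lambda_r(\mu,j)=\phi_r(j)-\phi_r(\mu)+\tfrac12\Delta(\mu,j). \tag{4}
$$

We choose all pivots together, using the potential

$$
\Phi(\mu_1,\dots,\mu_R)=\sum_{r=1}^R\phi_r(\mu_r)+\frac1{2(R+1)}\sum_{r<t}\Delta(\mu_r,\mu_t).
$$

The second term rewards pivots that are far apart. Sums of pairwise distances play a similar role in potentials for the online server problem [12].

> **Algorithm 2: Ranking for tensor signals**
>
> **Input:** $\mathbf U_1,\dots,\mathbf U_R$; $K\ge\max_rK_r$; $s\le K$
>
> 1. Choose $(\mu_1,\dots,\mu_R)\in\{s,\dots,K\}^R$ to maximize $\Phi$.
> 2. For each $r$, run Algorithm 1 with the sequence $\mu_r,K,2K,4K,\dots$ Denote the prefixes by $\mathcal P_{r,j}$.
> 3. Start with $\mathcal L_r=\mathcal P_{r,s}$ for every $r$. Visit the modes cyclically and add the next row of each, skipping exhausted modes.
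> 4. **Return** the resulting chain.

### B. Near-optimality for Tensor Signals

**Theorem 2.** *The ranking returned by Algorithm 2 has approximation factor at most $24^R(K/s)^{a_R}$.*

*Proof.* We first show that

$$
\prod_{r=1}^R\lambda_r(\mu_r,j)\le(K/s)^{a_R}\qquad\text{for } s\le j\le K. \tag{5}
$$

Let $A=\sum_r\Delta(\mu_r,j)$ and $B=\sum_{r<t}\Delta(\mu_r,\mu_t)$. Replacing $\mu_r$ by $j$ does not increase $\Phi$, so

$$
\phi_r(j)-\phi_r(\mu_r)\le\frac1{2(R+1)}\sum_{t\ne r}\big[\Delta(\mu_r,\mu_t)-\Delta(j,\mu_t)\big].
$$

Summing over $r$ and using (4), we obtain

$$
\sum_r\log\lambda_r(\mu_r,j)\le\frac{2B-(R-1)A}{2(R+1)}+\frac A2=\frac{A+B}{R+1}.
$$

Here $A+B$ is the sum of all pairwise distances among the $R+1$ points $\log j,\log\mu_1,\dots,\log\mu_R$ of the interval $[\log s,\log K]$. Any other point of the interval separates at most $\lfloor(R+1)^2/4\rfloor$ of these pairs. Integrating over the interval gives $A+B\le\lfloor(R+1)^2/4\rfloor\log(K/s)$, which proves (5).

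Next, let $j\ge s$ and $\bar j=\min(j,K)$. We claim that

$$
\frac{I_r^*(j)}{I_r(\mathcal P_{r,j})}\le8\lambda_r(\mu_r,\bar j). \tag{6}
$$

If $j\le4K$, this follows from (3) for the first block and from $I_r^*(j)\le4I_r^*(\bar j)$. Otherwise, choose $i\ge0$ with $2^{i+2}K\le j<2^{i+3}K$. The blocks up to and including the one with parameter $2^iK$ have total length at most

$$
2K+2K(1+2+\dots+2^i)=2^{i+2}K\le j.
$$

Thus $\mathcal P_{r,j}$ contains that block, and by (2) the left side of (6) is at most $8$. Since $\lambda_r(\mu_r,K)\ge1$, the claim follows.

Finally, we account for the division of the budget among the modes. For each set $\mathcal L$ in the chain, there is $j\ge s$ with $\mathcal P_{r,j}\subseteq\mathcal L_r\subseteq\mathcal P_{r,j+1}$ for all $r$. The excesses $j_r$ of an optimal set of the same size therefore satisfy $\sum_rj_r\le R(j+1)\le2Rj$. By (2) and the inequality of arithmetic and geometric means,

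$$
\prod_rI_r^*(j_r)\le\prod_r\Big(1+\frac{j_r}j\Big)I_r^*(j)\le3^R\prod_rI_r^*(j). \tag{7}
$$

Combining (5), (6) and (7) gives $\ell(\mathcal L)\le24^R(K/s)^{a_R}$. ∎

A matching lower bound needs a different matrix from the one in Theorem 1. There, keys can be traded for weak rows one at a time, and the budget at which a ranking suffers depends on the number traded. Different modes could then spread their losses over many budgets. In the next matrix, the weak rows give an advantage only after more than half of the keys have been given up.

**Lemma 3.** *Let $k\ge2$ be even and $0<\beta\le1$. There are a positive matrix $\mathbf U\in\mathbb R^{(5k-2)\times2k}$ with unit rows, a set $\mathcal A$ of its rows, and a constant $c>0$ such that:*

*(a) $cI^*(1)>k\beta^2/2$, and $cI^*(j)>j/2$ for $1\le j\le k-1$;*

*(b) $cI(\mathcal S)<3k$ for every $\mathcal S$;*

*(c) $cI(\mathcal S)<3k\beta^2$ if $\mathcal A\not\subseteq\mathcal S$;*

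*(d) $cI(\mathcal S)<3j$ if $\mathcal S$ has excess $j\ge1$ and $|\mathcal A\setminus\mathcal S|\le k$.*

*Proof.* Let $d=2k-2$, and fix a $k$-dimensional subspace $V\subseteq\mathbb R^d$. Choose directions $\boldsymbol v_1,\dots,\boldsymbol v_{d+2k+1}\in\mathbb R^d$, the last $2k$ of them in $V$, with the following property:

$(*)$ Any family of at most $d$ directions, at most $k$ of which are among the last $2k$, is linearly independent.

A generic choice works, since each of these finitely many conditions fails only on a proper algebraic subset.

Row $n$ has an index $i(n)$, a sign $\sigma_n$ and a value $y_n$, as follows.

| Rows | Number | Index $i(n)$ | $y_n$ | $\sigma_n$ |
|---|---|---|---|---|
| keys $\mathcal A$ | $d$ | $1,\dots,d$ | $0$ | $+1$ |
| locked rows $\mathcal C$ | $k$ | all equal to $d+1$ | $1$ | half $+1$, half $-1$ |
| helpers $\mathcal H$ | $k$ | $d+2,\dots,d+k+1$ | $0$ | $+1$ |
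| weak rows $\mathcal W$ | $k$ | $d+k+2,\dots,d+2k+1$ | $\beta$ | half $+1$, half $-1$ |

For small $\eta>0$, put $\boldsymbol\xi_n=\eta^{i(n)}\boldsymbol v_{i(n)}$ and $\boldsymbol x_n=(\sigma_n,\boldsymbol\xi_n)\in\mathbb R^{2k-1}$. Then

$$
J(\mathcal S)=\min_{h_0,\boldsymbol h}\sum_{n\in\mathcal S}\big(y_n-h_0\sigma_n-\langle\boldsymbol h,\boldsymbol\xi_n\rangle\big)^2 .
$$

*Step 1: upper bounds on $J$.* Let $E$ be a set of indices whose directions are independent, and let $\{\boldsymbol v_i^*\}_{i\in E}$ be a dual family. Write $y^{(i)}$ for the common value of the rows with index $i$. Take

$$
h_0=0,\qquad \boldsymbol h=\sum_{i\in E}y^{(i)}\eta^{-i}\boldsymbol v_i^* .
$$

Rows with index in $E$ then have residual zero. Rows with index above $\max E$ have residual $y_n+O(\eta)$.

If $\mathcal A\not\subseteq\mathcal S$, let $E$ consist of $d+1$ and the indices of the keys in $\mathcal S$. Property $(*)$ applies, and we get $J(\mathcal S)\le k\beta^2+O(\eta)$.

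If $\mathcal S$ is as in (d), let $E$ consist of the $d$ smallest indices occurring in $\mathcal S$, or all of them if there are fewer. It includes the indices of all keys in $\mathcal S$, of which there are at least $d-k$. So $(*)$ applies again. At most $|\mathcal S|-d=j+1$ rows of $\mathcal S$ have an index outside $E$. Hence $J(\mathcal S)\le j+1+O(\eta)$.

Every set satisfies $J(\mathcal S)\le\sum_ny_n^2\le2k$. Thus, for small $\eta$, statements (b)–(d) hold with $J$ in place of $cI$.

*Step 2: lower bounds on $J$.* For $1\le j\le k-1$, let $\mathcal C_j$ consist of $j+1$ locked rows whose signs sum to $0$ or $\pm1$. Let $(\mathcal S_0,\mathcal S_1)$ be either $(\mathcal A,\mathcal C_j)$ or $(\mathcal H,\mathcal W)$. In both cases, the directions of $\mathcal S_0$ form a basis of a space containing the directions of $\mathcal S_1$, and they have smaller indices.

Use $h_0$ and $t_n=\langle\boldsymbol h,\boldsymbol\xi_n\rangle$, $n\in\mathcal S_0$, as the least-squares variables. For $n\in\mathcal S_1$, the term $\langle\boldsymbol h,\boldsymbol\xi_n\rangle$ is a linear form in $\boldsymbol t$ with coefficients $O(\eta)$. As $\eta\to0$, the design matrix tends to

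$$
\begin{pmatrix}\boldsymbol\sigma_{\mathcal S_0}&\mathbf I\\ \boldsymbol\sigma_{\mathcal S_1}&\mathbf 0\end{pmatrix}.
$$

This matrix has full column rank, so the least-squares residual converges:

$$
J(\mathcal S_0\cup\mathcal S_1)\to\min_{h_0}\sum_{n\in\mathcal S_1}(y_n-h_0\sigma_n)^2 .
$$

The limit is at least $j+1-1/(j+1)>j$ in the first case, and equals $k\beta^2$ in the second.

Fix $\eta$ so small that Step 1 holds, each $\mathcal A\cup\mathcal C_j$ is spanning with $J>j/2$, and $\mathcal B=\mathcal H\cup\mathcal W$ has $J(\mathcal B)>k\beta^2/2$. The set $\mathcal A\cup\mathcal C_j$ has excess $j$, and $\mathcal B$ has excess one.

*Step 3: making $\mathcal B$ spanning.* Let $\mathbf X\in\mathbb R^{2k\times d}$ have rows $\boldsymbol\xi_n^T$, $n\in\mathcal B$. Let $\boldsymbol w\ne\boldsymbol 0$ be the residual vector of the least-squares problem on $\mathcal B$. The hyperplane $\boldsymbol w^\perp$ has dimension $d+1$, and it contains $\boldsymbol\sigma_{\mathcal B}$ and the columns of $\mathbf X$.

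Choose $\mathbf Q$ so that the columns of $[\boldsymbol\sigma_{\mathcal B},\mathbf Q]$ form a basis of $\boldsymbol w^\perp$, and replace $\mathbf X$ by $\mathbf X+\delta\mathbf Q$. In this basis, the determinant of $[\boldsymbol\sigma_{\mathcal B},\mathbf X+\delta\mathbf Q]$ is a monic polynomial in $\delta$. Hence these columns span $\boldsymbol w^\perp$ for all small $\delta>0$. The residual is still $\boldsymbol w$, so $J(\mathcal B)$ is unchanged and $\mathcal B$ is now spanning.

The sets $\mathcal A\cup\mathcal C_j$ are not affected. Each of the finitely many strict upper bounds from Step 1 is witnessed by a fixed pair $(h_0,\boldsymbol h)$, so all of them persist for small $\delta$. Fix such a $\delta$, and apply Lemma 2 with $\varepsilon$ small and $c=\varepsilon^{-4}$. ∎

The resulting lower bound uses only two budgets, and it holds even if some sensors may be moved between them.

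**Theorem 3.** *Let $k$ be even and $1\le s\le k$. There are positive factor matrices $\mathbf U_1,\dots,\mathbf U_R\in\mathbb R^{(5k-2)\times2k}$ with unit rows such that any feasible sets with*

$$
|\mathcal L|=L_0,\qquad|\mathcal L'|=L_0+k/2,\qquad|\mathcal L\setminus\mathcal L'|\le k/2
$$

*satisfy*

$$
\max\{\ell(\mathcal L),\ell(\mathcal L')\}\ge(12R)^{-R}(k/s)^{a_R}.
$$

*Consequently, $\rho_R(K,s)\ge(24R)^{-R}(K/s)^{a_R}$ for all $1\le s\le K$.*

*Proof.* Put $\kappa=k/s$. Use the matrix of Lemma 3 in every mode, with $\beta^2\in[1/\kappa,1]$ to be chosen. Call mode $r$ *near* if $|\mathcal A\setminus\mathcal L_r|\le k$, and *far* otherwise. Let $\nu$ be the number of near modes.

At budget $L_0$, every mode of every feasible set has excess exactly $s$. The loss is therefore the product of the ratios $I^*(s)/I(\mathcal L_r)$, each of which is at least one. By (a) and (d), the ratio of a near mode is at least $\kappa\beta^2/6$. Hence

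$$
\ell(\mathcal L)\ge6^{-R}(\kappa\beta^2)^{\nu}. \tag{8}
$$

We have $|\mathcal L'\setminus\mathcal L|\le k$, so each far mode still misses a key in $\mathcal L'$. By (b) and (c),

$$
\prod_rcI(\mathcal L_r')\le(3k)^R\beta^{2(R-\nu)} .
$$

Another feasible set of the same size can give every mode excess at least $s+\lfloor k/(2R)\rfloor\ge\lceil k/(2R)\rceil$. By (a), it can achieve $cI\ge k/(4R)$ in every mode. Hence

$$
\ell(\mathcal L')\ge(12R)^{-R}\beta^{-2(R-\nu)}. \tag{9}
$$

Let $p=\lfloor(R+1)/2\rfloor$, so that $a_R=p(R+1-p)/(R+1)$. Choose $\beta^2=\kappa^{-p/(R+1)}$. If $\nu\ge p$, then (8) gives $\ell(\mathcal L)\ge6^{-R}\kappa^{a_R}$. Otherwise $R-\nu\ge R+1-p$, and (9) gives $\ell(\mathcal L')\ge(12R)^{-R}\kappa^{a_R}$. This proves the first assertion.

For the second, note that $4^{a_R}\le2^R$. If $s>K/4$, the claimed bound is below one. If $s\le K/4$, apply the first assertion with $k=2\lfloor K/4\rfloor\ge K/4$. ∎

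Theorems 2 and 3 prove (1). The lower bound extends in two further ways.

*Randomized rankings.* The two budgets in Theorem 3 do not depend on the ranking. For a randomized ranking, the expected loss at one of them is therefore at least half of the stated bound.

*Orthonormal columns.* The factor matrices may be required to have orthonormal columns instead of positive unit rows. Take $\gamma>\|\mathbf U\|_2^2$, append $M$ copies of $M^{-1/2}(\gamma\mathbf I-\mathbf U^T\mathbf U)^{1/2}$ to $\mathbf U$, and divide by $\sqrt\gamma$. The columns are now orthonormal, and the new rows tend to zero as $M\to\infty$. Information is a continuous function of the positive semidefinite matrix $\mathbf T$. So, for large $M$, (a)–(d) hold with the constant $c\gamma$ for all sets of at most $L_0+k/2$ rows. The proof uses no larger sets.

## VI. Comparison with Traditional Sampling Methods

The comparison in this section is analytic. Call a method *mode-wise* if it applies one deterministic rule to each factor matrix to order its rows, and always selects a prefix in each mode. The orders may be interleaved in any way.

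FFW is mode-wise, because the score of a row depends only on its own factor matrix. The Greedy FP method of [8] is also mode-wise: once a mode is chosen, it deletes the row that minimizes the frame potential of that mode.

**Theorem 4.** *Every mode-wise method has worst-case approximation factor at least $(24R)^{-R}(K/s)^{R/2}$. Some mode-wise method has factor at most $12^R(K/s)^{R/2}$.*

*Proof.* The lower bound is trivial for $s>K/4$. Otherwise, use the instance in the proof of Theorem 3 with $k=2\lfloor K/4\rfloor$ and $\beta^2=\kappa^{-1/2}$. All factor matrices are equal, so at budget $L_0$ the method selects the same set in every mode. Thus $\nu=R$ or $\nu=0$. By (8) or (9), the factor is at least $(12R)^{-R}\kappa^{R/2}$, and $\kappa\ge K/(4s)$.

For the upper bound, order each mode as in Theorem 1, whose factor is at most $4\sqrt{K/s}$. Interleave the modes cyclically and apply (7). ∎

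**Table I.** Optimal exponent of $K/s$ in the worst-case approximation factor.

| Order $R$ | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| Mode-wise methods | $1/2$ | $1$ | $3/2$ | $2$ | $5/2$ | $3$ |
| All rankings | $1/2$ | $2/3$ | $1$ | $6/5$ | $3/2$ | $12/7$ |

There is no analogue of (1) for the frame potential $\operatorname{FP}(\mathcal L)=\prod_r\operatorname{tr}\mathbf T_r^2(\mathcal L_r)$, which [8] and [9] minimize in place of the MSE. Let $R=2$, $K_1=K_2=s=1$ and $\tau\ge1$. Let the squared entries of the two factors be $(1,\tau^2,\tau^2)$ and $(1,\tau,\tau^3)$. The optimal values of $\sqrt{\operatorname{FP}}$ at budgets $3$ and $4$ are at most $1+\tau$ and $1+2\tau^2$.

A feasible set of size $3$ with two rows in the first mode has $\sqrt{\operatorname{FP}}\ge\tau^2$. If it has two rows in the second mode instead, every extension has $\sqrt{\operatorname{FP}}\ge\tau^3$. Every ranking therefore loses a factor of at least $\tau^2/9$ in frame potential, which is unbounded.

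## VII. Conclusion

We determined the price of sampling a tensor from a single ranking, up to constants that depend only on its order. The price is $(K/s)^{a_R}$ with $a_R=\lfloor(R+1)^2/4\rfloor/(R+1)$ (Theorems 2 and 3), and for vectors the leading constant is one (Theorem 1). For fixed $R$, the price stays bounded as $K$ grows exactly when $s=\Omega(K)$. For $R\ge2$, the optimal exponent requires coordination between the modes (Theorem 4).

The results leave open the exact dependence on unequal ranks $K_1,\dots,K_R$. They also leave open the price for factor matrices that have both orthonormal columns and rows of equal norm.

## References

[1] J. Ranieri, A. Chebira and M. Vetterli, "Near-optimal sensor placement for linear inverse problems," *IEEE Trans. Signal Process.*, vol. 62, no. 5, 2014.

[2] C. Jiang, Y. C. Soh and H. Li, "Sensor placement by maximal projection on minimum eigenspace for linear inverse problems," arXiv:1506.00747, 2015.

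[3] F. R. de Hoog and R. M. M. Mattheij, "Subset selection for matrices," *Linear Algebra Appl.*, vol. 422, 2007.

[4] H. Avron and C. Boutsidis, "Faster subset selection for matrices and applications," *SIAM J. Matrix Anal. Appl.*, vol. 34, no. 4, 2013.

[5] L. F. O. Chamon and A. Ribeiro, "Approximate supermodularity bounds for experimental design," in *Advances in Neural Information Processing Systems 30*, 2017.

[6] C. Aarset, "A global optimum-informed greedy algorithm for A-optimal experimental design," arXiv:2409.09963, 2024.

[7] A. Nikolov, M. Singh and U. T. Tantipongpipat, "Proportional volume sampling and approximation algorithms for A-optimal design," *Math. Oper. Res.*, vol. 47, no. 2, 2022.

[8] G. Ortiz-Jiménez, M. Coutino, S. P. Chepuri and G. Leus, "Sparse sampling for inverse problems with tensors," arXiv:1806.10976, 2018.

[9] H. Li, D. Liang, Z. Zhou and Z. Xie, "Fast sampling for linear inverse problems of vectors and tensors using multilinear extensions," arXiv:2312.01574, 2023.

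[10] H. Li, J. Xu and Z. Xie, "Spectral-residual continuous greedy for tensor sampling," arXiv:2609.14346, 2026.

[11] A. Bernstein, Y. Disser and M. Groß, "General bounds for incremental maximization," arXiv:1705.10253, 2017.

[12] D. Coppersmith, P. Doyle, P. Raghavan and M. Snir, "Random walks on weighted graphs and applications to on-line algorithms," *J. ACM*, vol. 40, no. 3, 1993.
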